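# Tight Conditional Lower Bounds for Minimum Congestion Mapping with Unsplittable Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of mapping a workload graph into an undirected network with $n$ nodes so as to minimize the maximum congestion of servers and links. Demands are arbitrary, and each must be routed on a single path. Bansal, Lee, Nagarajan and Zafer gave an $O(d^2\log(nd))$-approximation for a depth-$d$ tree workload, using an LP of size $n^{O(d)}$ in the style of Sherali and Adams. They left general workloads unresolved.

We show that their running time is optimal up to the constant in the exponent. Under the Exponential Time Hypothesis (ETH) there is a $\delta>0$ such that, for every large fixed $d$, even an $n^{\delta/d}$-approximation for depth-$d$ trees is impossible in time $O(n^{\delta d})$. Also under ETH, no algorithm with running time $n^{o(\log n/\log\log n)}$ has a poly-logarithmic ratio on all trees. Both bounds are matched, up to constants in the exponents, for polynomial-size workloads of bounded treewidth.

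We then show that for every $\epsilon>0$ the general problem is NP-hard to approximate within $n^{1-\epsilon}$, even for a single planar workload. Placing every process on the largest server has ratio $n$, so this trivial algorithm is essentially optimal unless P = NP.

## 1 Introduction

A cloud provider operates a physical network, the *substrate*, whose servers and links have limited capacities. Its customers submit *workloads*, which are graphs of communicating processes. The provider must choose a server for each process and a path for each communicating pair. Enforcing capacities exactly makes this intractable for simple packing reasons. Bansal, Lee, Nagarajan and Zafer [3] therefore allowed both servers and links to be overloaded, and asked for the smallest overload factor. They called this problem GraphMap.

They reduced GraphMap, offline and online, to a problem about a single workload, called SingleMap. Their main algorithm for SingleMap handles trees of depth $d$ in time $n^{O(d)}$. Its LP conditions on the locations of all ancestors of a process. This leaves two questions.

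- *Is the conditioning necessary?* The authors note that they know no more direct route to a poly-logarithmic ratio. One might hope for a polynomial time algorithm for all trees.

- *What is possible for general workloads?* The special cases listed in [3], namely balanced separator, cut-width and min-max partitioning, all have poly-logarithmic approximations. One might hope that GraphMap does too.

We answer both questions in the model of [3], under standard complexity assumptions. The linear dependence of the exponent on $d$ is necessary, and general workloads admit essentially no non-trivial approximation.

### 1.1 Model

**The mapping problem:** The substrate is a simple undirected graph $G=(V,E)$ with $n$ nodes, edge capacities $c_e$ and node capacities $u_v$. A workload is a graph $H=(W,F)$ with a processing demand, or *size*, for each process and a traffic demand for each edge. A *mapping* places each process $p$ at a node $\pi(p)$ and routes each workload edge on one simple path between the locations of its ends. Several processes may share a node.

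The congestion of a node or edge is its load divided by its capacity. The congestion of a mapping is the maximum over all nodes and edges, and GraphMap asks to minimize it. In the online version, workloads arrive over time with known durations.

As in [3], demands and capacities may be zero. We take $0/0=0$, and a positive load on zero capacity has infinite congestion. A depth-$d$ tree is a rooted tree of depth at most $d$. Logarithms are binary.

**Single workload mapping:** A mapping is *valid* if its congestion is at most one. In SingleMap, each node and edge also has a cost per unit load, and we seek a cheapest valid mapping of one workload. Whenever a valid mapping exists, a $(\rho_1,\rho_2)$ *bicriteria approximation* returns a mapping with cost at most $\rho_1$ times the optimum and congestion at most $\rho_2$.

**Assumptions:** We use ETH through the following consequence [8]: for some $\sigma>0$, 3-colorability of $m$-vertex graphs cannot be decided in time $O(2^{\sigma m})$. Our reductions are deterministic, so they apply to randomized algorithms under the randomized versions of the assumptions.

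### 1.2 Our Results and Techniques

Our main result is proved in Sections 2 and 3.

**Theorem 1.1** *Consider* GraphMap *with a single tree workload of at most $n$ processes, where demands and capacities have $O(\log^2 n)$ bits.*

*(a) Under ETH, there are constants $\delta>0$ and $d_0$ such that for every fixed $d\ge d_0$, no algorithm with running time $O(n^{\delta d})$ is an $n^{\delta/d}$-approximation on depth-$d$ trees.*

*(b) Under ETH, no algorithm with running time $n^{o(\log n/\log\log n)}$ has a poly-logarithmic ratio on all trees.*

*(c) Unless* FPT = W[1]*, no algorithm has running time $f(d)\,n^{O(1)}$ and ratio $f(d)\log^{O(1)}n$, where $d$ is the depth and $f$ is any computable function.*

*The same bounds apply to $\rho_2$ in any $(\rho_1,\rho_2)$ bicriteria approximation for* SingleMap*.*

In particular, under ETH, trees have no $n^{o(1)}$-approximation in polynomial time.

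The reduction is from $k$-Clique, and every root-to-leaf path of the workload proposes $k$ vertices. The location of a process cannot record all the proposals of its ancestors, but it can record one Reed–Solomon symbol of each. Capacity constraints shared between branches turn these symbols into a test of the full proposals. The main difficulty is to make an *undirected* substrate pass the symbols down correctly, since nothing forbids a detour. We give each level its own demand scale, and run many shifted copies of the tree through the same network so that detours are rare.

The trade-off in Theorem 1.1 is the right one. The next theorem combines the conditional constraints of [3] with height reduction, as in Bamas, Li and Rohwedder [2]. We claim no novelty for this method, and give a short proof in Section 5 to establish tightness in the present model.

**Theorem 1.2** *Fix a constant $w$. For every integer $d\ge1$ there is a randomized $(2,\,O(d\,|W|^{1/d}\log n))$ bicriteria approximation for* SingleMap *on workloads of treewidth at most $w$. Its expected running time is $n^{O(d)}$ times a polynomial in the input length.*

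For workloads of polynomial size, taking $d=\lceil\log n/\log\log n\rceil$ gives a poly-logarithmic ratio in time $n^{O(\log n/\log\log n)}$. The frameworks of [3] carry these guarantees over to offline and online GraphMap with an extra logarithmic factor.

Next we consider general workloads. The following is proved in Section 4.

**Theorem 1.3** *For every $\epsilon>0$ it is NP-hard to approximate* GraphMap *within $n^{1-\epsilon}$, even for a single planar workload with polynomially bounded integer demands and capacities. The same holds for $\rho_2$ in* SingleMap*. Placing all processes on a node of largest capacity is $n$-competitive.*

Here the difficulty is to prevent the workload from collapsing onto one region of the substrate, when an overload of almost $n$ is allowed. We use a cyclic family of server types, each of which rejects the job designed for its predecessor.

A minor-closed class either contains all planar graphs or has bounded treewidth [10]. This gives a dichotomy.

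**Corollary 1.4** *Let $\mathcal C$ be a minor-closed class of workload graphs that contains all trees. If $\mathcal C$ excludes a planar graph, then both Theorem 1.1 and Theorem 1.2 apply to it. Otherwise,* GraphMap *on $\mathcal C$ is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$.*

All our lower bounds use unsplittable routing, with demands that exceed the capacities of some links. They say nothing about splittable routing, or about instances in which every demand fits on every link.

### 1.3 Related Work

Dutta, Kapralov, Post and Shinde [6] proved $n^{1-\epsilon}$ hardness for link congestion when server capacities may not be exceeded. Their reduction is from 3-Partition and depends on exact packing, which GraphMap was defined to avoid. For directed substrates, Rost and Schmid [11] proved hardness with node overload below 2. Under a stronger assumption, they also proved hardness with nearly logarithmic link overload. We know of no published super-logarithmic lower bound for GraphMap, where both kinds of overload are allowed together.

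Bamas, Li and Rohwedder [2] showed that many dynamic programs with packing constraints admit violation $n^\epsilon$ in polynomial time, and poly-logarithmic violation in quasi-polynomial time. Recent preprints give barriers for, and reductions among, problems with this behavior, including Directed Steiner Tree and Santa Claus [12, 13, 14]. These are the closest in spirit to Theorem 1.1. We do not use them, and claim no priority for the hardness of tree-shaped packing problems in general. Theorem 1.1 concerns a model with no directed arcs and no placement or routing restrictions.

Several ingredients have precedents. Polynomial fingerprinting is classical. Azar and Regev [1] used demands exceeding link capacities to prove strong hardness for maximizing directed unsplittable flow. Rost and Schmid [11] pin processes, under exact capacities, by letting node capacities fall while edge capacities rise; Lemma 2.2 is a version of this idea that withstands large overloads. The rigidity of reflexive directed cycles and the cylinder gadget of Section 4 follow work on surjective homomorphisms by Larose, Martin and Paulusma [9].

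## 2 A Framework for Side Constraints

In this section we show that GraphMap can simulate two kinds of side constraints.

A *constrained instance* has a substrate with edge capacities and a workload with traffic demands, but no sizes or node capacities. In addition it has:

- *Lists.* Each process $p$ must be placed in a given non-empty set $L(p)\subseteq V$.
- *Counters.* There is a set $Z$ of counters with a common positive integer capacity $\ell\le |W|$. Placing $p$ at $v$ *triggers* a given subset $Z(p,v)\subseteq Z$.

The congestion of a counter is the number of processes triggering it, divided by $\ell$. The congestion of a mapping is the maximum over edges and counters.

**Theorem 2.1** *Let $\Gamma\ge2$ and $\Delta\ge1$ be integers. Consider a constrained instance of size $N$ whose workload is a forest of depth $d$, and whose demands and capacities are multiples of $1/\Delta$ in $(0,1]$. In time $(N\Gamma\Delta)^{O(1)}$ one can construct a* GraphMap *instance with one depth-$(d+4)$ tree such that:*

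1. *If the constrained instance has a mapping of congestion at most 1, the new instance has a valid mapping.*
2. *If the new instance has a mapping of congestion below $\Gamma$, the constrained instance has one of congestion below $2\Gamma$.*

*All numbers in the new instance have $O(\log(N\Gamma\Delta)\cdot\log\Gamma)$ bits.*

We remove the counters first and the lists second.

### 2.1 Removing Counters

Let $\theta=1/(\Gamma\Delta)$ and $M=2\Gamma^2|V|/\theta$. Extend the substrate as follows.

- For each counter $z$, add nodes $y_z,y'_z$ joined by an edge of capacity $\ell M\theta$.
- For each process $p$, node $v\in L(p)$ and counter $z$, add a node $t(p,v,z)$ joined to $v$ by an edge of capacity $\Gamma$. Call it *active* if $z\in Z(p,v)$.
- Join each active $t(p,v,z)$ to $y_z$ by $M$ internally disjoint two-edge paths. Their edges have capacity $\theta$ and are called *thin*.

For each pair $(p,z)$, give $p$ a new child, its *agent* for $z$, with traffic demand $\Gamma$ and list $\{t(p,v,z):v\in L(p)\}$. Give this agent $M$ children, its *messengers*, each with traffic demand $\theta$. The list of a messenger consists of $y'_z$ and the inactive nodes in its agent's list. Now delete the counters.

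**Lemma 2.1** *A mapping of congestion at most 1 in the original instance gives one in the new instance. A mapping of congestion below $\Gamma$ in the new instance gives one of congestion below $2\Gamma$ in the original.*

**Proof:** For the first claim, place the agent of $(p,z)$ at $t(p,\pi(p),z)$. If this node is inactive, keep the messengers there. Otherwise send them to $y'_z$, one along each thin path. The edge $y_zy'_z$ carries the messengers of at most $\ell$ agents, so all capacities hold.

For the second claim, an original demand is at least $\Gamma\theta$ and so uses no thin edge. Hence its path stays in the original substrate. An agent's demand can use neither a thin edge nor an original edge. So the agent of $(p,z)$ is at $t(p,\pi(p),z)$.

Suppose this node is active. A messenger that ends at an inactive node enters it through its only edge. There are at most $|V|$ such edges for the pair $(p,z)$, each of capacity $\Gamma$. So fewer than $\Gamma^2|V|/\theta=M/2$ of the messengers end at inactive nodes, and the others cross $y_zy'_z$. Each process triggering $z$ therefore puts load at least $M\theta/2$ on this edge. It follows that fewer than $2\Gamma\ell$ processes trigger $z$. ■

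### 2.2 Removing Lists

Now consider an instance with lists only, and let $W$ be its set of processes. Let $\Lambda$ be an integer upper bound on the total traffic and on every edge capacity. Put $K=2\Gamma$ and $B=2\lceil\log (|W|+1)\rceil$.

Give each process a set $C_p\subseteq\{1,\dots,B\}$ so that no set contains another. For example, encode each bit of its index by one element of a pair. For each *scale* $s\in\{1,\dots,B\}$, let
$$x_{p,s}=\begin{cases}K^2&\text{if } s\in C_p,\\ K&\text{otherwise.}\end{cases}$$

The existing nodes get capacity zero and the existing processes get size zero. We add the following.

- For each $p$ and $v\in L(p)$, add a *slot* $(p,v)$. This is a node of capacity zero, joined to $v$ by an edge of capacity $\Lambda$.
- For each scale $s$, attach $x_{p,s}$ pendant *servers* to the slot $(p,v)$. Each has node capacity $K^{-s}$ and edge capacity $\Lambda K^{s}$.
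- For each scale $s$, attach $x_{p,s}$ new leaves to the process $p$. Each has size $K^{-s}$ and traffic demand $\Lambda K^{s}$.

Now delete the lists.

**Lemma 2.2** *A list-respecting mapping of congestion at most 1 gives a valid mapping of the new instance. A mapping of congestion below $\Gamma$ in the new instance gives a list-respecting mapping of congestion below $\Gamma$.*

**Proof:** For the first claim, move $p$ to the slot $(p,\pi(p))$, and match its leaves to the servers of that slot, scale by scale.

For the second claim we use two facts. The traffic of a scale-$s$ leaf can cross only server edges of scale at least $s$. The leaf itself can sit only on a server of scale at most $s$.

Consider an original process $p$. It is not at an original node, since its leaves could neither stay there nor leave. Suppose it is at a server of scale $s$. Then fewer than $\Gamma$ of its scale-$s$ leaves stay there, and fewer than $\Gamma$ cross the server's edge. But it has at least $2\Gamma$ such leaves. So $p$ is at some slot $(p',v)$.

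By the two facts, all scale-$s$ leaves of $p$ are on scale-$s$ servers of this slot. Hence $x_{p,s}<\Gamma x_{p',s}$ for every $s$. This gives $C_p\subseteq C_{p'}$, so $p=p'$ and $v\in L(p)$. Contracting each slot and its servers into the corresponding original node gives the required mapping. ■

**Proof (Theorem 2.1):** Apply the two constructions, which increase the depth by two and by one. Join the roots to a new root of size zero by edges of demand zero. Make the substrate connected by adding edges of capacity zero. These last steps do not change the optimal congestion. The size is polynomial in $N\Gamma\Delta$, and the longest numbers come from the factors $K^{\pm B}$, which gives the bound on bits. ■

## 3 Lower Bound for Depth-$d$ Tree Workloads

In this section we prove Theorem 1.1 using the following reduction.

**Theorem 3.1** *There is a constant $C\ge1$ with the following property. Given a graph $J$ on $\nu\ge2$ vertices, integers $k,\Gamma\ge2$, and any integer*
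$$n\ \ge\ \left(\nu\cdot(k\Gamma\log\nu)^k\right)^C,$$
*one can construct in time $n^{O(1)}$ an $n$-node substrate and a depth-$(2k+2)$ tree workload with at most $n$ processes such that:*

- *If $J$ has a $k$-clique, there is a valid mapping.*
- *Otherwise, every mapping has congestion at least $\Gamma$.*

*All numbers have $O(\log n\cdot\log\Gamma)$ bits.*

We first explain the idea. View the vertices of $J$ as low-degree polynomials over a field of size $q$. A process proposes a vertex $a$, and its descendants in branch $r$ inherit only the value $a(r)$. A descendant that proposes $a'$ objects to every non-neighbor of $a'$ that has this value at $r$. A polynomial other than $a$ draws few objections, since it agrees with $a$ at few points. But $a$ itself draws an objection from every branch whose proposal is not adjacent to it. The counters count these objections.

It remains to enforce the inheritance. Going down the tree, individual demands will shrink while total traffic grows. A demand cannot use the links of a later level, because each of them is too thin. Few demands can use the links of an earlier level, because their total capacity is too small.

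The second statement would fail for a single tree, which leaves the links of all unchosen proposals idle. We therefore use many trees, each of which reads locations through its own additive shift.

### 3.1 The Construction

**Notation.** Let $q$ be a prime between $16k^2\Gamma\lceil\log\nu\rceil$ and twice that number, and let $\mathbb F=\mathbb F_q$. Let $\ell$ be the least integer with $q^\ell\ge\nu$. Then
$$q\ge16k\qquad\text{and}\qquad \frac{q}{k^2\ell}\ge2\Gamma. \tag{1}$$

Let $\Sigma$ be the set of polynomials over $\mathbb F$ of degree less than $\ell$, so $\nu\le|\Sigma|\le q\nu$. By adding isolated vertices, we identify the vertex set of $J$ with $\Sigma$. No vertex is adjacent to itself. Put $\Omega=\mathbb F^{k-1}\times\Sigma$, and let $\mathbf e_j$ be the $j$th unit vector of $\mathbb F^{k-1}$.

**Substrate.** A *cable of class $i$* between two nodes consists of $q^{4i}$ internally disjoint two-edge paths, with all edges of capacity $q^{-i}$. The nodes joined by cables are:

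- $P_j(h,x)$ for $1\le j\le k$ and $(h,x)\in\Omega$;
- $Q_{j,r}(h,x)$ for $1\le j<k$, $r\in\mathbb F$ and $(h,x)\in\Omega$;
- $S_j(h)$ for $1\le j<k$ and $h\in\mathbb F^{k-1}$.

For all $j<k$, $r\in\mathbb F$ and $(h,x)\in\Omega$, the following pairs are joined by one cable each:

| Ends of the cable | Class |
|---|---|
| $P_j(h,x)$ and $Q_{j,r}(h,x)$ | $2j-1$ |
| $Q_{j,r}(h,x)$ and $S_j(h+x(r)\,\mathbf e_j)$ | $2j$ |
| $S_j(h)$ and $P_{j+1}(h,x)$ | $2j$ |

Each class has at most $(q+1)|\Omega|$ cables. The cables of class $2j-1$ form disjoint stars centered at the nodes $P_j(\cdot)$. Those of class $2j$ form disjoint stars centered at the nodes $S_j(\cdot)$.

**Workload.** For each $(\mu,\kappa)\in\Omega$ there is a complete $q^4$-ary tree $T_{\mu,\kappa}$ of depth $2k-2$. An edge between depths $i-1$ and $i$ has *class* $i$ and demand $q^{-i}$.

Index the children of each process by $\mathbb F\times\{1,\dots,q^3\}$. The *address* of a process is the sequence of indices leading to it from its root. We write $r_j$ for the $\mathbb F$-component of entry $2j-1$ of an address. Processes at depth $2j-2$ are the *selectors* of stage $j$, and those at depth $2j-1$ are the *relays* of stage $j$.

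**Lists.** The root of $T_{\mu,\kappa}$ may be placed at $P_1(\mu,x)$ for any $x$. A selector of stage $j\ge2$ may be placed at any node $P_j(\cdot)$. A relay of stage $j$ may be placed at any node $Q_{j,r_j}(\cdot)$.

Suppose a selector of $T_{\mu,\kappa}$ is placed at $P_j(h,x)$. Its *proposal* is $x-\kappa\in\Sigma$. For $i<j$, its *$i$th record* is
$$h_i-\mu_i-\kappa(r_i)\in\mathbb F.$$

**Counters.** For $i<j$, partition the selectors of stage $j$ into *$i$-groups*. An $i$-group consists of $q$ selectors of the same tree whose addresses differ only in $r_i$. Note that they all descend from the same selector of stage $i$.

There is a counter $(i,Y,a)$ of capacity $\ell$ for each $i$, each $i$-group $Y$ and each $a\in\Sigma$. A selector in $Y$ triggers it exactly when both of the following hold:

1. its $i$th record equals $a(r_i)$;
2. its proposal is not adjacent to $a$ in $J$.

These conditions depend only on the selector and its location, so we have defined a constrained instance.

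### 3.2 The Analysis

**Lemma 3.1** *If $J$ has a $k$-clique, the constrained instance has a mapping of congestion at most 1.*

**Proof:** Let $a_1,\dots,a_k$ be a clique. Place each stage-$j$ selector of $T_{\mu,\kappa}$ at
$$P_j\left(h^{(j)},\,a_j+\kappa\right),\qquad\text{where}\quad h^{(j)}=\mu+\sum_{i<j}(a_i+\kappa)(r_i)\,\mathbf e_i .$$
Place each of its children at $Q_{j,r_j}(h^{(j)},a_j+\kappa)$, using the cable that joins the two locations. Route each edge from a stage-$j$ relay to its child through $S_j(h^{(j+1)})$, using two cables of class $2j$.

For a fixed address, the map $(\mu,\kappa)\mapsto(h^{(j)},a_j+\kappa)$ is a bijection of $\Omega$. So processes with the same address in different trees occupy different nodes. Every cable used by a workload edge has an end at which an end of that workload edge is placed. Consequently, for each address at depth $i$, at most one tree routes the corresponding edge through a given cable of class $i$. There are $q^{4i}$ such addresses, so each demand can have its own path within the cable.

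Consider a counter $(i,Y,a)$, where $Y$ is at stage $j$. Every member of $Y$ has proposal $a_j$ and $i$th record $a_i(r_i)$. If the counter is triggered at all, then $a$ is not adjacent to $a_j$, so $a\ne a_i$. It is then triggered only by members with $a(r_i)=a_i(r_i)$, and there are fewer than $\ell$ of these. ■

For the converse, fix a mapping of congestion below $2\Gamma\le q$. A demand of class $i$ cannot use a cable of class greater than $i$, since that alone would cause congestion at least $q$. Call a workload edge of class $i$ *stray* if it uses a cable of class less than $i$.

**Claim 3.1** *In each class, at most a $4/q$ fraction of the workload edges are stray.*

**Proof:** Choose one edge from each two-edge path in each cable of class less than $i$. The chosen edges have total capacity at most
$$\sum_{i'<i}(q+1)\,|\Omega|\,q^{3i'}\ \le\ 4\,|\Omega|\,q^{3i-2}.$$
No process is placed inside a cable, so every stray edge of class $i$ puts load at least $q^{-i}$ on the chosen edges. As the congestion is below $q$, there are at most $4|\Omega|q^{4i-1}$ stray edges of class $i$. The class has $|\Omega|q^{4i}$ edges in all. ■

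**Claim 3.2** *Consider a root-to-leaf path with no stray edge, and let $a_1,\dots,a_k$ be the proposals of its selectors. For all $i<j$, the $i$th record of its stage-$j$ selector is $a_i(r_i)$.*

**Proof:** Each edge of the path is routed within one star of cables of its own class. Suppose the stage-$i$ selector is at $P_i(h,x)$. Then the list of the following relay forces it to $Q_{i,r_i}(h,x)$. The next selector lies in the star centered at $S_i(h+x(r_i)\mathbf e_i)$, so it is at $P_{i+1}(h+x(r_i)\mathbf e_i,\,x')$ for some $x'$.

The vector $h$ starts at $\mu$. Its $i$th coordinate changes only at stage $i$, where it increases by $x(r_i)=a_i(r_i)+\kappa(r_i)$. The claim follows from the definition of a record. ■

**Lemma 3.2** *If $J$ has no $k$-clique, every mapping of the constrained instance has congestion at least $2\Gamma$.*

**Proof:** Suppose the congestion is below $2\Gamma$. Choose a uniformly random leaf of the forest. Its path from the root contains a uniformly random edge of each class. By Claim 3.1 and (1), the path has no stray edge with probability at least $1-8k/q\ge1/2$.

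On such a path the proposals do not form a clique, so there are $i<j$ with $a_i$ not adjacent to $a_j$. By Claim 3.2, the stage-$j$ selector triggers $(i,Y,a_i)$, where $Y$ is its $i$-group.

There are at most $k^2/2$ pairs $i<j$. So for some fixed pair, at least a $1/k^2$ fraction of all stage-$j$ selectors trigger the counter given by their own $i$-group and the proposal of their stage-$i$ ancestor. Some $i$-group contains at least $q/k^2$ of these selectors. They have the same stage-$i$ ancestor, so they trigger the same counter. Its congestion is at least $q/(k^2\ell)\ge2\Gamma$, a contradiction. ■

**Proof (Theorem 3.1):** The constrained instance has size $(\nu q^k)^{O(1)}$, and $q=(k\Gamma\log\nu)^{O(1)}$. Apply Theorem 2.1 with $\Delta=q^{2k}$, together with Lemmas 3.1 and 3.2. The depth is $(2k-2)+4$. Finally, pad the substrate to $n$ nodes using nodes and edges of capacity zero. ■

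### 3.3 Running Time Lower Bounds

An algorithm with ratio below $\Gamma$ decides $k$-Clique through Theorem 3.1: we run it and check the congestion of its output. So does a SingleMap algorithm with $\rho_2<\Gamma$, if we set all costs to zero. Since $\Gamma\le n$, the numbers have $O(\log^2 n)$ bits.

For parts (a) and (b), start with a 3-coloring instance on $m$ vertices, and split its vertices into $k$ blocks of size at most $\lceil m/k\rceil$. The vertices of $J$ are the proper colorings of single blocks. Two are adjacent if they color different blocks and are jointly proper. Then $J$ has a $k$-clique exactly when the instance is 3-colorable. By padding we may take $\nu=k\,3^{\lceil m/k\rceil}$.

**Proof (Theorem 1.1):** (a) Let $d\ge9$ and $k=\lfloor d/2\rfloor-1\ge d/3$. Put $\Gamma=\lceil2^{m/k^2}\rceil$. For large $m$ we have $\nu(k\Gamma\log\nu)^k\le2^{3m/k}$, so we may take $n\le2^{4Cm/k}$. Choose $\delta<\min\{1,\sigma\}/(12C)$. Then
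$$n^{\delta/d}\le2^{4C\delta m/k^2}<\Gamma\qquad\text{and}\qquad n^{\delta d}\le2^{12C\delta m}\le2^{\sigma m}.$$
The reduction itself takes time $2^{O(m/k)}$, which is at most $2^{\sigma m}$ once $d$ exceeds a constant $d_0$. This contradicts ETH.

(b) Suppose the ratio is $O(\log^t n)$ for an integer $t\ge1$. Take $k=\lceil\sqrt{m/\log m}\,\rceil$ and $\Gamma=m^t$. We may choose $n$ with $\log n=\Theta(\sqrt{m\log m})$. The ratio is then below $\Gamma$ for large $m$. Also $\log^2n/\log\log n=\Theta(m)$, so the total time is $2^{o(m)}$.

(c) We use that $k$-Clique is W[1]-hard [5]. Take $\Gamma=\lceil\nu^{1/k}\rceil+1$. Since $(\log\nu)^k\le k^k\nu$, we may choose $n=k^{O(k)}\nu^{O(1)}$. The ratio $f(2k+2)\log^{O(1)}n$ is below $\Gamma$ once $\nu$ exceeds a computable function of $k$. Smaller instances are solved by enumeration. This would make $k$-Clique fixed-parameter tractable. ■

## 4 Planar Workloads

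In this section we prove Theorem 1.3. The upper bound is immediate. At any time, the total size of the processes present is at most $\mathsf{Opt}\cdot\sum_vu_v\le\mathsf{Opt}\cdot n\max_vu_v$, and placing them together uses no links.

For the lower bound we cannot use Lemma 2.2, since it needs $\Omega(\Gamma^2)$ nodes for a gap of $\Gamma$. We instead use a much weaker restriction, which forbids a process from just one region, and amplify it with a rigid workload.

### 4.1 The Construction

We reduce from 3-coloring a connected planar graph $\Phi$ with at least one edge, which is NP-hard [7]. Fix an integer $t\ge\max\{1,1/\epsilon\}$ and let $r=3t$. Elements of $\mathbb Z_r$ are represented by $0,\dots,r-1$.

**An auxiliary digraph.** Orient the edges of $\Phi$ arbitrarily. Form a digraph $\mathcal D$ by replacing each edge $(a,a')$ with the following gadget.

- Take vertices $w_{j,i}$ for $0\le j<r$ and $i\in\mathbb Z_r$. The arcs $w_{j,i}\to w_{j,i+1}$ form *ring* $j$.
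- Add the arcs $w_{j,i}\to w_{j+1,i}$ for $j<r-1$.
- Identify $w_{r-1,0}$ with $a$, and add a new directed path with $t$ arcs from $w_{r-1,t}$ to $a'$.

We call $w_{0,i}$ an *anchor of type $i$*. Drawing the rings concentrically, with ring $r-1$ outermost, shows that $\mathcal D$ is planar. Let $s$ be its total number of vertices and arcs, and set
$$q=11rs,\qquad K=q^r,\qquad \Gamma=\frac{K}{2q}.$$

**Substrate.** For each $i\in\mathbb Z_r$ there are nodes $x_i$ and $y_i$, two sets $A_i$ and $B_i$ of $K$ nodes each, and $K$ *servers*. The edges are:

- the *trunk* $x_iy_i$, of capacity $K$;
- edges of capacity $K$ from $y_i$ to all of $A_i$, and from $x_{i+1}$ to all of $B_i$;
- *mesh* edges of capacity 1, forming a complete bipartite graph between $A_i$ and $B_i$;
- an edge of capacity $K^2q^i$ from $x_i$ to each of its $K$ servers.

Each server has node capacity 1, the node $x_i$ has capacity $K^{-i}$, and all other nodes have capacity zero. The *region* $R_i$ consists of $x_i$ and its servers. There are $n=r(3K+2)\le5rq^r$ nodes.

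**Workload.** Every vertex of $\mathcal D$ is a process. An anchor of type $i$ has size $K^{-i}$ and has $K$ pendant leaves, each with size 1 and traffic demand $K^2q^i$. The other vertices of $\mathcal D$ have size $K^{-(r-1)}$.

Each arc $p\to p'$ is replaced as follows. A new process $z$ is joined to $p$ by an edge of demand $K$. It is joined to $p'$ by $K^2$ internally disjoint two-edge paths with unit demands. The process $z$ and the midpoints of these paths have size zero. The workload is simple, connected and planar.

### 4.2 The Analysis

Call a map $\varphi$ from the vertices of $\mathcal D$ to $\mathbb Z_r$ *legal* if $\varphi(p')-\varphi(p)\in\{0,1\}$ for every arc $p\to p'$.

**Lemma 4.1** *If $\Phi$ is 3-colorable, there is a mapping of congestion at most $s$.*

**Proof:** Give the vertices of $\Phi$ the values $0,t,2t$ according to their colors. In the gadget of $(a,a')$ put $\varphi(w_{j,i})=i+\min\{j,\varphi(a)\}$. Then $\varphi(a')-\varphi(w_{r-1,t})\in\{0,t\}$, so $\varphi$ extends legally along the last path. Anchors of type $i$ have value $i$.

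Place each vertex $p$ at $x_{\varphi(p)}$, and place the leaves of each anchor on distinct servers of its region. For an arc whose ends have equal values, place its new processes with its ends. For an arc from value $i$ to value $i+1$, place them at $y_i$. The demand $K$ then uses the trunk, and the $K^2$ unit demands to $x_{i+1}$ use one mesh edge each. Every vertex or arc of $\mathcal D$ contributes at most 1 to the congestion of any node or edge. ■

Now fix a mapping of congestion below $\Gamma$. Every vertex $p$ of $\mathcal D$ has positive size, so it lies in some region $R_{\varphi(p)}$.

**Claim 4.1** *The map $\varphi$ is legal.*

**Proof:** Deleting the trunks leaves the components $U_j=\{y_{j-1}\}\cup A_{j-1}\cup B_{j-1}\cup R_j$. Consider an arc $p\to p'$ with $p$ in $R_i$. The demand $K$ between $p$ and $z$ cannot use a mesh edge. So $z$ lies in
$$B_{i-1}\cup R_i\cup\{y_i\}\cup A_i\ \subseteq\ U_i\cup U_{i+1}.$$
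If $p'$ and $z$ were in different components, at least $K^2$ units would cross the two trunks leaving the component of $z$. This would cause congestion at least $K/2\ge\Gamma$. Hence $p'$ is in $R_i$ or $R_{i+1}$. ■

**Claim 4.2** *An anchor of type $i$ does not lie in $R_{i+1}$.*

**Proof:** Suppose it does, and first let $i\le r-2$. Placing the anchor at $x_{i+1}$ causes node congestion $K$, so it is on a server. If at least half of its leaves are on that server, the node congestion is at least $K/2$. Otherwise at least half cross the server's edge, whose congestion is then at least
$$\frac K2\cdot\frac{K^2q^i}{K^2q^{i+1}}=\Gamma.$$

Now let $i=r-1$. Every edge incident to $R_0$ has capacity at most $K^2$. A single leaf demand on such an edge causes congestion at least $q^{r-1}\ge\Gamma$. So all $K$ leaves are at the anchor's node, whose capacity is at most 1. Every case gives a contradiction. ■

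**Lemma 4.2** *If there is a mapping of congestion below $\Gamma$, then $\Phi$ is 3-colorable.*

**Proof:** The $r$ increments of $\varphi$ around a ring are each 0 or 1, and their sum is divisible by $r$. So either $\varphi$ is constant on the ring, or every increment is 1. In the second case we call the ring a *rotation*.

Consider the gadget of $(a,a')$. If ring 0 had constant value $i$, its anchor of type $i-1$ would contradict Claim 4.2. So it is a rotation. If ring $j$ is a rotation, it takes $r\ge3$ values. Ring $j+1$ then cannot be constant, since a given value can legally follow only two values. By induction, ring $r-1$ is a rotation.

Thus $\varphi(w_{r-1,t})=\varphi(a)+t$, and so $\varphi(a')-\varphi(a)\in\{t,\dots,2t\}$ modulo $3t$. It follows that $a\mapsto\lfloor\varphi(a)/t\rfloor$ is a proper 3-coloring. ■

**Proof (Theorem 1.3):** For fixed $r$ the construction has polynomial size. Multiplying all sizes and node capacities by $K^{r-1}$ makes all numbers polynomially bounded integers. Since $\epsilon r\ge3$, the gap between Lemmas 4.1 and 4.2 is
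$$\frac{\Gamma}{s}\ \ge\ \frac{q^{r-2}}{2}\ >\ 5r\,q^{r-3}\ \ge\ n^{1-\epsilon}.$$
For SingleMap, multiply all capacities by $s$ and set the costs to zero. ■

## 5 Single Workload Mapping on Bounded Treewidth Workloads

In this section we prove Theorem 1.2.

**Notation.** An *item* is a process or a workload edge. Compute a tree decomposition $T$ of width at most $w$ [4]. By duplicating bags, we may assume that $T$ has maximum degree three and $\tau=O(|W|)$ edges. We may also assume that each item is assigned to its own edge of $T$, both of whose bags contain it.

A *label* of a node of $T$ is a placement of its bag. Placements of the workload correspond to labelings in which adjacent bags agree on their common processes.

**A shallow hierarchy.** A *piece* is a subtree of $T$ with at most two designated *terminals*, which include all the nodes it shares with the remaining edges of $T$. The root piece is $T$, with no terminals. Let $K=\lceil\tau^{1/d}\rceil$.

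Given a piece with $\tau'$ edges, root it and greedily mark at most $K$ nodes, from the bottom up, so that cutting at the marks leaves parts with at most $\lceil\tau'/K\rceil$ edges. Also mark the terminals, and close the marks under lowest common ancestors. Cutting at the marks now gives at most $A=O(K)$ parts, each with at most two marks. These are the child pieces, and their marks are their terminals.

We do this for $d$ rounds. In the last round each piece has at most $K$ edges, and we mark all its nodes. The final pieces are thus single edges with both ends as terminals.

**The LP relaxation.** A *history* $\eta$ of a piece $X$ assigns labels to the terminals of $X$ and of its ancestors. Each piece has $n^{O(d)}$ histories. There is a variable $y_{X,\eta}\ge0$ for each, equal to 1 at the root. The constraints are as follows.

1. *Consistency.* For each child $X'$ of $X$, the variables $y_{X',\eta'}$ with $\eta'$ extending $\eta$ sum to $y_{X,\eta}$. For each $\eta$, children that share a node give the same total weight to each label of that node.

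2. *Final pieces.* We set $y_{X,\eta}=0$ if the two labels disagree, or if the item is a process larger than the capacity of its node. If the item is a workload edge, there is a flow of value $y_{X,\eta}$ between the locations of its ends. It may use only links whose capacity is at least the demand.

3. *Conditional congestion.* Let $e\in V\cup E$. For a final piece, let $\lambda_{X,\eta}(e)$ be the fractional load of its item on $e$ in history $\eta$, divided by the capacity of $e$. For any other piece, let it be the sum of $\lambda_{X',\eta'}(e)$ over children $X'$ and extensions $\eta'$. We require $\lambda_{X,\eta}(e)\le y_{X,\eta}$.

The objective is the cost of the total fractional load. Every valid mapping gives an integral solution of the same cost.

**The rounding algorithm.** Suppose $X$ has received history $\eta$. The ratios $y_{X',\eta'}/y_{X,\eta}$ define a distribution for each child, and these distributions agree on shared nodes. Order the children so that each one after the first meets the earlier ones in exactly one node. Sample them in turn, conditioned on the label of that node. Each child then has the correct marginal distribution.

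Continue independently inside each child. At a final piece whose item is a workload edge, sample a path from a decomposition of its flow, discarding cycles.

**The analysis.** The expected cost is at most the LP value. For congestion we use the following inequality. If $Z\in[0,A]$ and $b\ge2$, then convexity and $\exp(1/b)-1\le1/(b-1)$ give
$$\mathbb E\left[\exp\left(\frac{Z}{bA}\right)\right]\ \le\ \exp\left(\frac{\mathbb E[Z]}{(b-1)A}\right). \tag{2}$$

Fix $e$. Let $\bar\lambda(X,\eta)=\lambda_{X,\eta}(e)/y_{X,\eta}\le1$, and let $Y_X$ be the congestion that the items of $X$ finally cause on $e$.

**Claim 5.1** *If $X$ is $i$ rounds above the final pieces, then*
$$\mathbb E\left[\exp\left(\frac{Y_X}{(d+2)A}\right)\,\Big|\,\eta\right]\ \le\ \exp\left(\frac{\bar\lambda(X,\eta)}{(d+1-i)A}\right).$$

**Proof:** For $i=0$, apply (2) to $Z=Y_X\le1$. For $i\ge1$, condition on the histories of the children. Independence and induction bound the conditional expectation by $\exp\big(Z/((d+2-i)A)\big)$, where $Z=\sum_{X'}\bar\lambda(X',\eta')$. We have $Z\le A$ and $\mathbb E[Z]=\bar\lambda(X,\eta)$, so (2) completes the step. ■

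At the root, the bound in Claim 5.1 is at most $\exp(1)$. Markov's inequality and a union bound over at most $n^2$ nodes and edges show that, with probability at least $3/4$, the congestion is at most
$$(d+2)A\,(1+\ln(4n^2))=O(d\,|W|^{1/d}\log n).$$
With probability at least $1/2$ the cost is at most twice the LP value. We repeat until both hold. This proves Theorem 1.2.

## 6 Concluding Remarks

We determined the approximability of GraphMap with unsplittable routing for general workloads and, under ETH, its time–approximation trade-off for trees. We end with three comments on scope.

- *Small numbers.* The quasi-polynomial barrier does not depend on large demands. In the proof of Theorem 1.1(b), the numbers scale to integers with $O(\sqrt m\log^{3/2}m)$ bits. Pad the substrate until they are at most $n$. Then ETH still rules out a poly-logarithmic ratio in time $n^{o(\log n/(\log\log n)^3)}$.

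- *Small degrees.* A process can be split into copies joined by demands exceeding $\Gamma$ times every link capacity, which forces the copies onto one node. Hence Theorem 1.1(b) holds for trees of maximum degree three.

- *Other classes.* Corollary 1.4 does not cover minor-closed classes that exclude a tree. Theorem 1.2 applies to them, but our lower bounds do not.
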